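# A Linear Lower Bound and a Sharp Threshold for L1-norm Kernel PCA with Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well $L_1$-norm kernel PCA can be solved by algorithms that access the $n\times n$ kernel matrix through matrix-vector products, as the fixed-point iteration of Kim and Klabjan does. We prove that every fixed approximation ratio above $\sqrt{2/\pi}$ requires $\Omega(n)$ products, which is within a constant factor of reading the whole matrix. The bound uses no complexity assumption. It holds for adaptive randomized algorithms with unlimited computation, and for centered Gaussian kernels. The constant is sharp: we give an algorithm that attains every fixed ratio below $\sqrt{2/\pi}$ with $O(\log^3 n)$ products in $O(\log n)$ rounds. Lastly, we show that this number of rounds is optimal unless $n^{1-o(1)}$ products are used.

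## 1 Introduction

Principal component analysis (PCA) looks for a direction along which the data are most spread out. Its $L_1$-norm kernel version measures spread by the sum of absolute projections in a feature space. Kim and Klabjan [1] approach this problem with the iteration $c\leftarrow\operatorname{sgn}(Kc)$, where $K$ is the kernel matrix. Like the power method, it needs one product with $K$ per step. The power method, however, comes within any fixed relative error of the *global* $L_2$ optimum in $O(\log n)$ steps [2], while the guarantees in [1] are local. We ask how much of this difference a better algorithm could remove. Two costs are relevant.

**Products.** The first cost is the number of vectors multiplied by $K$. Since $n$ products reveal $K$, this number never has to exceed $n$.

**Rounds.** Vectors that are known at the same time can be multiplied in one pass over $K$. The second cost is the number of such passes.

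Throughout, $\gamma=\sqrt{2/\pi}\approx0.798$. We obtain three results.

1. Attaining a fraction $\gamma+\epsilon$ of the optimal value requires $\Omega(\epsilon^6n/\log^3(1/\epsilon))$ products (Theorem 1). Thus the complexity of every fixed ratio above $\gamma$ is $\Theta(n)$. This is our main result. A linear bound also holds for estimating the optimal value, for kernels with unit diagonal, and for centered Gaussian kernels.

2. With $n^{1-\Omega(1)}$ products, every fixed positive ratio requires $\Omega(\log n)$ rounds (Theorem 2).

3. Every fixed ratio below $\gamma$ is attained with $O(\log^3n)$ products in $O(\log n)$ rounds (Theorem 3). Hence the constant in the first result and the order in the second are both optimal.

Section 2 discusses earlier work and Section 3 fixes the model. The lower bounds are proved in Section 4. Section 5 describes the algorithm, and Section 6 analyzes it.

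## 2 Related Work

The sign iteration for $L_1$-norm PCA is due to Kwak [3], and its kernel form is analyzed in [1]. Linear or finite convergence of related methods is established in [4], [5]. These results concern convergence to critical points. We compare the output with the global optimum, and our lower bounds cover all algorithms built on products with $K$.

Semidefinite relaxation with Gaussian rounding attains the ratio $\gamma$ in polynomial time [6], [7]. The relaxation has a matching integrality gap [8], and exceeding $\gamma$ by a constant is NP-hard [9]. Neither fact implies a lower bound on products when computation is free. We show that the same constant is also a barrier of information.

Lower bounds for matrix-vector products have been developed for eigenvalue problems. Simchowitz, El Alaoui and Recht [10], [11] prove that $\Omega(\log n)$ products are needed at constant accuracy. Theorem 2 adapts their information recursion to rounds and to the $L_1$ objective, and the idea of truncating likelihood ratios in this model is also theirs. Braverman, Hazan, Simchowitz and Woodworth [12] obtain an $\Omega(n)$ bound, but at accuracy of order $n^{-2}$. Lemma 2 is their Wishart lemma, in the rectangular form also used in [13]. Our linear bound holds at constant accuracy. For the present problem, we know of no earlier bound at constant accuracy beyond the logarithmic one that follows from the methods of [10], [11].

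Our hard instances come from the negatively spiked Wishart model. Bandeira, Kunisky and Wein [14] use it to hide a sign vector near a random subspace, and they derive computational hardness from the low-degree conjecture. The second moment of this model is computed in [15], and second moments restricted to small overlaps are proposed as evidence of hardness in [16]. Our new step is a first-passage argument showing that this restriction is valid against arbitrary adaptive queries, up to a linear number of them. The conclusion is therefore unconditional.

Fast solvers for related semidefinite programs are given in [17], [18], [19]. They approximate a matrix exponential inside an outer loop. We borrow Gaussian sketching from this line of work, the factored form of the relaxation from [20], and cumulative normalization from AdaGrad [21]. Our algorithm updates its weights after every round, which is why a single logarithm of rounds suffices.

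## 3 Query-based $L_1$-norm PCA Formulations

A kernel matrix is a positive semidefinite matrix $K\in\mathbb R^{n\times n}$, $n\ge2$. Write $K=AA^T$ with $A\in\mathbb R^{n\times n}$, so that the rows $\phi_i^T$ of $A$ are the feature vectors. The problem is

$$f^*=f^*(K)=\max_{\|x\|=1}\ \sum_{i=1}^n|\phi_i^Tx|=\max_{c\in\{-1,1\}^n}\sqrt{c^TKc}.\tag{1}$$

Both expressions equal $\max_{c,x}c^TAx$. Here $\|\cdot\|$ denotes the Euclidean or spectral norm. Averaging over $c$ gives $(f^*)^2\ge\operatorname{tr}K$.

An algorithm works in rounds. In each round it submits vectors $v$, chosen from earlier answers and a random seed, and receives the exact products $Kv$. It finally returns $w\in\mathbb R^n$, which represents the loading vector $A^Tw/\|A^Tw\|$. The objective value of this vector is

$$\operatorname{val}(w)=\frac{\|Kw\|_1}{\sqrt{w^TKw}},$$

taken as $0$ if $Kw=0$. The algorithm *attains ratio $\alpha$* if, for every $K$, it has $\operatorname{val}(w)\ge\alpha f^*$ with probability at least $2/3$.

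Every sign vector satisfies $\operatorname{val}(c)\ge\sqrt{c^TKc}$, and $c=\operatorname{sgn}(Kw)$ satisfies $\sqrt{c^TKc}\ge\operatorname{val}(w)$. Our results therefore also apply to maximizing $c^TKc$ over sign vectors, with threshold $2/\pi$.

We use three standard estimates. First, let $G$ be an $n\times N$ standard Gaussian matrix, $N\le n$, and let $t\ge0$. Each of the following fails with probability at most $e^{-t^2/2}$:

$$\|G\|\le\sqrt n+\sqrt N+t,\qquad \sigma_{\min}(G)\ge\sqrt n-\sqrt N-t,\qquad \max_{\|z\|=1}\|Gz\|_1\le\gamma n+\sqrt{n}\,(\sqrt N+t).\tag{2}$$

The first two are in [22]. The third is the Chevet–Gordon inequality [23] combined with Gaussian concentration for a $\sqrt n$-Lipschitz function. Second, for $0<\eta\le1$,

$$\Pr\big[(1+\eta)^{-1}\le\chi_r^2/r\le1+\eta\big]\ge1-2e^{-r\eta^2/32}.\tag{3}$$

Third, let $u$ be uniform on $\mathcal U=\{\pm n^{-1/2}\}^n$ and let $\Pi$ be a fixed orthogonal projection of rank at most $m$. For $0\le\theta<1$,

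$$\mathbb E\,e^{\theta n\|\Pi u\|^2/2}\le(1-\theta)^{-m/2}.\tag{4}$$

Indeed, for a standard Gaussian vector $g$, the left side equals $\mathbb E\,e^{\sqrt{\theta n}\,g^T\Pi u}$. This is at most $\mathbb E\,e^{\theta\|\Pi g\|^2/2}$ because $\cosh y\le e^{y^2/2}$.

## 4 Lower Bound Analysis

We construct two distributions of kernel matrices. Under the first, $K$ is close to the projection onto a random subspace, whose unit vectors have $L_1$-norm at most about $\gamma\sqrt n$. Under the second, the subspace nearly contains a vector of $\mathcal U$, whose $L_1$-norm is $\sqrt n$. We then show that a small linear number of products cannot tell the two apart reliably.

### 4.1 Hard Instances

Let $k\ge2$ be an integer with $\delta=k/n\le1/100$. Set

$$N=n-k,\qquad 1+\kappa=576\,\delta^{-4}.$$

Let $W=GG^T$, where $G\in\mathbb R^{n\times N}$ has independent centered Gaussian columns. Their covariance is $I$ under $\mathbb P_0$ and $(I+\kappa uu^T)^{-1}$ under $\mathbb P_u$, for $u\in\mathcal U$. Under $\mathbb P_*$, we draw $u$ uniformly and then sample from $\mathbb P_u$.

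Let $\psi$ be the Chebyshev polynomial of degree $\ell=\lceil12\delta^{-1}\ln(2/\delta)\rceil$ for the interval $\mathcal I=[\delta^2n/64,\,9n]$, normalized by $\psi(0)=1$. The endpoints of $\mathcal I$ have ratio $(24/\delta)^2$, so the usual Chebyshev estimate gives $|\psi|\le2e^{-\ell\delta/12}\le\delta$ on $\mathcal I$. Define

$$A=\psi(W),\qquad K=\psi(W)^2.$$

One product with $K$ can be simulated by $2\ell$ products with $W$.

**Lemma 1.** *Under each of $\mathbb P_0$ and $\mathbb P_u$, except with probability $4e^{-\delta^2n/128}$, we have $0\preceq K\preceq I$ and*

$$f^*\le(\gamma+5\sqrt\delta)\sqrt n\ \ \text{under }\mathbb P_0,\qquad f^*\ge(1-2\delta)\sqrt n\ \ \text{under }\mathbb P_u.$$

*Proof.* Write $G=G_0$ under $\mathbb P_0$ and $G=(I+\kappa uu^T)^{-1/2}G_0$ under $\mathbb P_u$, where $G_0$ is standard Gaussian. In both cases, with $u$ arbitrary in the first,

$$G_0^T(I-uu^T)G_0\preceq G^TG\preceq G_0^TG_0.$$

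The left side is the Gram matrix of an $(n-1)\times N$ standard Gaussian matrix. Moreover, $\sqrt{n-1}-\sqrt N\ge(k-1)/(2\sqrt n)\ge\delta\sqrt n/4$. By (2), except with probability $2e^{-\delta^2n/128}$, we have $\|G_0\|\le3\sqrt n$ and $\sigma_{\min}(G)\ge\delta\sqrt n/8$. All nonzero eigenvalues of $W$ then lie in $\mathcal I$. Hence $\|A\|\le1$ and $\|A-P\|\le\delta$, where $P$ is the projection onto $\ker W$.

Under $\mathbb P_0$, the subspace $\ker W$ is distributed as the range of an $n\times k$ standard Gaussian matrix. By (2) with $t=\sqrt k$, except with probability $2e^{-k/2}$, each of its unit vectors has $L_1$-norm at most

$$\frac{\gamma+2\sqrt\delta}{1-2\sqrt\delta}\sqrt n\le(\gamma+4.5\sqrt\delta)\sqrt n.$$

The first claim follows from $\|Ax\|_1\le\|Px\|_1+\delta\sqrt n$ for unit vectors $x$.

Under $\mathbb P_u$, we have

$$\frac{\delta^2n}{64}\|u-Pu\|^2\le u^TWu=\frac{\|G_0^Tu\|^2}{1+\kappa}\le\frac{9n}{1+\kappa},$$

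so $\|u-Pu\|\le\delta$. Therefore $\|Au-u\|\le2\delta$ and $\|Au\|_1\ge(1-2\delta)\sqrt n$. ∎

### 4.2 Adaptive Queries

Fix a deterministic algorithm that makes $m<N$ products with $W$. By Gram–Schmidt and padding, we may assume that its queries $v_1,\dots,v_m$ are orthonormal. Let $\mathcal F_t$ be generated by the first $t$ answers, and let $\Pi_t$ project onto the span of $v_1,\dots,v_t$. Note that $\Pi_{t+1}$ is already determined by $\mathcal F_t$.

**Lemma 2** ([12], [13]). *Under $\mathbb P_0$, we can write $W=\widehat W_t+R_t$, where $\widehat W_t\succeq0$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the matrix $R_t$ is distributed as $G'G'^T$, where $G'$ has $N-t$ independent $\mathcal N(0,I-\Pi_t)$ columns.*

*Proof.* Start with $\widehat W_0=0$. Assume the claim for $t$ and condition on $\mathcal F_t$. With $v=v_{t+1}$, the next answer is equivalent to $y=R_tv$. Move the positive semidefinite matrix $yy^T/(v^Ty)$ from $R_t$ to $\widehat W_t$.

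Represent $R_t=G'G'^T$ and put $h=G'^Tv$ and $H=(I-vv^T)G'$. These are independent, and

$$y=\|h\|^2v+Hh,\qquad R_{t+1}=H\Big(I-\frac{hh^T}{\|h\|^2}\Big)H^T.$$

Given $h$, the matrix $R_{t+1}$ is independent of $Hh$ and has the required law. That law does not depend on $h$, so $R_{t+1}$ is independent of $y$. ∎

The likelihood ratio of the whole sample and that of the first $t$ answers are

$$L_u=\frac{d\mathbb P_u}{d\mathbb P_0}=(1+\kappa)^{N/2}e^{-\kappa u^TWu/2},\qquad L_u^t=\mathbb E_0[L_u\mid\mathcal F_t].$$

Let $s_t(u)=\|\Pi_tu\|^2$ be the part of $u$ captured by the queries.

**Lemma 3.** *For $u,u'\in\mathcal U$ and $t\le m$,*

$$L_u^t\le(1+\kappa)^{t/2}\,(1-s_t(u))^{-N/2},\tag{5}$$

$$\mathbb E_0[L_u^tL_{u'}^t]\le\big(1-(u^Tu')^2\big)^{-N/2}.\tag{6}$$

*Proof.* For a standard Gaussian vector $g$ and a fixed matrix $U$, we have $\mathbb E\,e^{-\kappa\|U^Tg\|^2/2}=\det(I+\kappa U^TU)^{-1/2}$. Together with Lemma 2, this gives

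$$L_u^t=(1+\kappa)^{N/2}\,e^{-\kappa u^T\widehat W_tu/2}\,\big(1+\kappa(1-s_t(u))\big)^{-(N-t)/2}.$$

Now (5) follows from $\widehat W_t\succeq0$ and $1+\kappa(1-s)\ge(1+\kappa)(1-s)$.

In the same way, with $U=(I-\Pi_t)[u,u']$,

$$\mathbb E_0[L_uL_{u'}\mid\mathcal F_t]=(1+\kappa)^N e^{-\kappa(u^T\widehat W_tu+u'^T\widehat W_tu')/2}\det(I_2+\kappa U^TU)^{-(N-t)/2}.$$

The determinant is at most the product of the two diagonal entries, so the right side is at least $L_u^tL_{u'}^t$. Taking expectations and using the same formula at $t=0$, we obtain

$$\mathbb E_0[L_u^tL_{u'}^t]\le\mathbb E_0[L_uL_{u'}]=\Big(1-\frac{\kappa^2(u^Tu')^2}{(1+\kappa)^2}\Big)^{-N/2}.$$

This implies (6). ∎

By (5), capturing a small part $s$ of $u$ raises the likelihood by at most about $e^{Ns/2}$. By (4), doing so by chance has probability at most about $e^{-ns/2}$. Since $N<n$, the second effect dominates. The next proposition makes this precise.

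**Proposition 1.** *Suppose that $m\ge1$ and*

$$m\ln\big(8(1+\kappa)/\delta\big)\le\delta^2n/32.\tag{7}$$

*For every randomized algorithm making $m$ products with $W$, and every event $E$ determined by its seed and answers,*

$$\mathbb P_*(E)\le2\delta^{-1/4}\sqrt{\mathbb P_0(E)}+e^{-\delta^2n/32}.$$

*Proof.* The square root is concave, so we may fix the seed. Put $a=\delta/2$. Since $N\le(1-a)^2n$,

$$(1-s)^{-N/2}\le\exp\Big(\frac{Ns}{2(1-a)}\Big)\le e^{(1-a)ns/2}\qquad\text{for }0\le s\le a.\tag{8}$$

By (5), whenever $s_t(u)\le a$ we have

$$L_u^t\le\Lambda:=(1+\kappa)^{m/2}e^{(1-a)na/2}.$$

By (4) with $\theta=1-a/2$, every fixed projection $\Pi$ of rank at most $m$ satisfies

$$\Pr_u\big[\|\Pi u\|^2>a\big]\le p:=(2/a)^{m/2}e^{-(1-a/2)na/2}.$$

Using $m\le2^m$ and (7), we get

$$m\Lambda p=m\big(4(1+\kappa)/\delta\big)^{m/2}e^{-\delta^2n/16}\le e^{-\delta^2n/32}.\tag{9}$$

Consider the first time at which $s_t(u)$ exceeds $a$. For fixed $u$, the event $\{s_t(u)\le a<s_{t+1}(u)\}$ belongs to $\mathcal F_t$, because the next query is chosen before it is answered. We can therefore change measure with $L_u^t$, which is still bounded by $\Lambda$ on this event. Writing $\mathbb E_u$ for the uniform average over $\mathcal U$,

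$$\mathbb P_*[s_m(u)>a]=\sum_{t=0}^{m-1}\mathbb E_0\mathbb E_u\big[L_u^t\,\mathbf 1\{s_t(u)\le a<s_{t+1}(u)\}\big]\le m\Lambda p.\tag{10}$$

In the last step, $\Pi_{t+1}$ is fixed inside the average over $u$.

Next, define

$$\bar L=\mathbb E_u\big[L_u^m\,\mathbf 1\{s_m(u)\le a\}\big].$$

Expand $\mathbb E_0\bar L^2$ as an average over independent $u,u'$, and let $\rho=u^Tu'$. A pair with $\rho^2\le a$ contributes at most $e^{(1-a)n\rho^2/2}$, by (6) and (8). Every other pair contributes at most $\Lambda\,\mathbb E_0L_{u'}^m=\Lambda$. These other pairs have probability at most $p$, by the tail bound with $\Pi=u'u'^T$. Applying (4) in rank one gives

$$\mathbb E_0\bar L^2\le a^{-1/2}+\Lambda p\le4\delta^{-1/2}.$$

Finally, $\mathbb P_*(E)\le\mathbb P_*[s_m(u)>a]+\mathbb E_0[\bar L\mathbf 1_E]$. The claim follows from (9), (10) and the Cauchy–Schwarz inequality. ∎

### 4.3 The Number of Products

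**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let*

$$0<\epsilon\le\frac1{10},\qquad n\ge\frac{C_0\ln^3(1/\epsilon)}{\epsilon^6},\qquad q\le\frac{c_0\,\epsilon^6\,n}{\ln^3(1/\epsilon)}.$$

*(i) There is a distribution of $n\times n$ kernel matrices on which every algorithm making $q$ products satisfies*

$$\Pr\big[\operatorname{val}(w)\ge(\gamma+\epsilon)f^*\big]\le e^{-c_0\epsilon^4n}.$$

*This holds even if the algorithm is given $\lfloor c_0\epsilon^4n\rfloor$ bits of advice that depend arbitrarily on $K$.*

*(ii) No algorithm making $q$ products distinguishes $f^*\le(\gamma+\epsilon)\sqrt n$ from $f^*\ge(1-\epsilon)\sqrt n$, with probability at least $2/3$ on every such input with $0\preceq K\preceq I$.*

*Proof.* Use the instances of Section 4.1 with $k=\lfloor\epsilon^2n/36\rfloor$, so that $\epsilon^2/72\le\delta\le\epsilon^2/36$. The procedures below make $O((q+1)\ln(1/\epsilon))$ products with $K$. When they are simulated with $W$, the left side of (7) is $O((q+1)\epsilon^{-2}\ln^3(1/\epsilon))$. Hence (7) holds if $c_0$ is small and $C_0$ is large.

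(i) First consider an algorithm without advice. After one more product, $\operatorname{val}(w)$ is known. Let $E$ be the event $\operatorname{val}(w)>(\gamma+5\sqrt\delta)\sqrt n$. Lemma 1 gives $\mathbb P_0(E)\le4e^{-\delta^2n/128}$. Since $\epsilon\ge6\sqrt\delta$,

$$(\gamma+\epsilon)(1-2\delta)>\gamma+5\sqrt\delta.$$

Thus success under $\mathbb P_*$ implies either $E$ or the exceptional event of Lemma 1. By Proposition 1, the success probability is at most

$$4\delta^{-1/4}e^{-\delta^2n/256}+e^{-\delta^2n/32}+4e^{-\delta^2n/128}\le e^{-\delta^2n/300}$$

for large $C_0$. A union bound over the advice strings multiplies this by at most $2^{c_0\epsilon^4n}$. The claim follows for small $c_0$.

(ii) Suppose such an algorithm exists. Repeat it $O(\ln(1/\delta))$ times and take the majority, which reduces its error to $\delta$. Let $E$ be the event that it reports the larger value. Lemma 1 gives $\mathbb P_0(E)\le2\delta$ and $\mathbb P_*(E)\ge1-2\delta$. However, $\delta\le1/3600$, so Proposition 1 gives

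$$\mathbb P_*(E)\le2\sqrt2\,\delta^{1/4}+e^{-\delta^2n/32}<\tfrac12,$$

a contradiction. ∎

The initialization in [1] inspects all of $K$ in order to select one column. The index of that column is $\lceil\log_2n\rceil$ bits of advice. Part (i) therefore covers the algorithm of [1], and any variant with restarts, momentum or post-processing, as long as it uses $o(n)$ products in total. Conversely, $n$ products followed by exhaustive search solve (1) exactly.

The bound persists for more structured kernels. Let $J$ denote an all-ones matrix. A centered Gaussian kernel matrix of size $n'$ is a matrix $H\Gamma H$, where $H=I-J/n'$ and $\Gamma_{ij}=e^{-\|z_i-z_j\|^2}$ for points $z_i$ in a Euclidean space of any dimension.

**Corollary 1.** *Fix $\alpha\in(\gamma,1]$. Attaining ratio $\alpha$ on $n'\times n'$ matrices requires $\Omega(n')$ products even if the matrix is promised to have unit diagonal. The same holds if it is promised to be a centered Gaussian kernel matrix. Here $n'$ ranges over large multiples of a constant depending on $\alpha$.*

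*Proof.* Choose $\epsilon\le1/10$ with $\alpha(1-\epsilon)>\gamma+3\epsilon$, and let $b=\lceil\epsilon^{-2}\rceil$. Given $0\preceq K\preceq I$, define

$$K'=J_b\otimes K+I_b\otimes(I-K).$$

This matrix is positive semidefinite and its diagonal blocks equal $I$. One product with it costs $b$ products with $K$. By (1) and convexity,

$$b^2f^*(K)^2\le f^*(K')^2\le b^2f^*(K)^2+bn.$$

For the Gaussian case, put $n'=2bn$, $\tau=1/(9n')$, and

$$M=\begin{pmatrix}K'&-K'\\-K'&K'\end{pmatrix},\qquad\Gamma=J-\tau(2J-M-I).$$

The matrix $(-\ln\Gamma_{ij})$ has zero diagonal and differs from $\tau(2J-M-I)$ by at most $9\tau^2$ in each entry. Its quadratic form on unit vectors orthogonal to $\mathbf 1$ is thus at most $-\tau+9n'\tau^2=0$. By Schoenberg's criterion [24], a symmetric matrix with these two properties is a matrix of squared Euclidean distances. So $\Gamma$ is a Gaussian kernel matrix. Since $M\mathbf 1=0$, its centering is $\tau(M+H)$, and one product with it costs one product with $K'$. Also,

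$$4f^*(K')^2\le f^*(M+H)^2\le4f^*(K')^2+2bn.$$

In both cases, the optimal value divided by a known factor lies between $f^*(K)$ and $f^*(K)+2\epsilon\sqrt n$. Evaluating the output of a ratio-$\alpha$ algorithm therefore solves the decision problem in Theorem 1(ii). ∎

For the uncentered matrix $\Gamma$, the optimal sign vector is $\mathbf 1$. Since $\mathbf 1$ is an eigenvector, the deflation step of [1] produces exactly $H\Gamma H$. Without centering, the bound thus applies to the second component.

### 4.4 The Number of Rounds

**Theorem 2.** *If an algorithm attains ratio $\alpha\in(0,1]$ with $q$ products in $T$ rounds, then*

$$(16/\alpha)^{4T+5}\,(q+1)>n.$$

*Proof.* Suppose not. Let $\lambda=8/\alpha$ and $K=AA^T$, where $A=\Xi+\lambda uu^T$. Here $u$ is uniform on $\mathcal U$, and $\Xi$ is independent of $u$ with independent $\mathcal N(0,1/n)$ entries.

Consider an oracle that answers $v$ with $(Av,A^Tv)$. It simulates the algorithm in $2T$ rounds. We then query $w$, and finally $x=A^Tw/\|A^Tw\|$, with $x=0$ if $A^Tw=0$. This makes at most $m=2q+2$ queries in $R=2T+2$ rounds. Fix the seed. Let $\Pi_t$ project onto the span of the queries in the first $t$ rounds, and let $s_t=\|\Pi_tu\|^2$.

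The first $t$ rounds reveal exactly

$$\mathcal P_tA=A-(I-\Pi_t)A(I-\Pi_t).$$

The maps $\mathcal P_t$ are nested orthogonal projections for the Frobenius inner product. Given $u$ and the earlier answers, the new observation $(\mathcal P_t-\mathcal P_{t-1})A$ is Gaussian, with mean $\lambda(\mathcal P_t-\mathcal P_{t-1})(uu^T)$ and covariance $(\mathcal P_t-\mathcal P_{t-1})/n$.

Compare the joint law of $u$ and the first $t$ rounds with the law in which $A=\Xi$ is independent of $u$. By the chain rule, the Kullback–Leibler divergence equals

$$\frac{n\lambda^2}2\,\mathbb E\|\mathcal P_t(uu^T)\|_F^2=\frac{n\lambda^2}2\,\mathbb E\big[1-(1-s_t)^2\big]\le n\lambda^2\,\mathbb Es_t.$$

The variable $s_{t+1}$ is determined by $u$ and the first $t$ rounds. Apply the inequality $\mathbb E_{\mathbb P}Y\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^Y$ to $Y=ns_{t+1}/4$, and use (4) with $\theta=1/2$. This gives

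$$\mathbb Es_{t+1}\le4\lambda^2\,\mathbb Es_t+2m/n.$$

Since $s_0=0$, we obtain $\lambda^2\,\mathbb Es_R\le(m/n)(2\lambda)^{2R}\le1/8$.

With probability at least $7/8-e^{-n/2}>1/3$, we therefore have both $\lambda|u^Tx|\le1$ and $\|\Xi\|\le3$. On this event,

$$\operatorname{val}(w)=\|Ax\|_1\le4\sqrt n,\qquad f^*\ge\|Au\|_1\ge(\lambda-3)\sqrt n\ge5\sqrt n/\alpha.$$

Averaging over the seed shows that the algorithm fails with probability greater than $1/3$ on some $K$, a contradiction. ∎

## 5 Algorithm

We now develop an algorithm that matches the lower bounds. Up to scaling, the step of [1] can be written as

$$x\leftarrow A^TD^{-1}Ax,\qquad D=\operatorname{diag}(|\phi_i^Tx|).$$

We replace $x$ by a matrix and let each weight accumulate all earlier projections. The weights then only increase, so the operators $A^TD^{-1}A$ decrease in the semidefinite order. This monotonicity lets us change the weights without restarting the power iteration.

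For a matrix $Z$ whose columns lie in the feature space, define

$$F(Z)=\sum_{i=1}^n\|Z^T\phi_i\|,\qquad\nu(Z)=\frac{F(Z)^2}{\|Z\|_F^2}\ \ge\ 2F(Z)-\|Z\|_F^2,\tag{11}$$

with $\nu(0)=0$. We call $Z$ *scaled* if $F(Z)=\|Z\|_F^2=\nu(Z)$. Multiplying a nonzero $Z$ by $F(Z)/\|Z\|_F^2$ makes it scaled and preserves $\nu$. Algorithm 1 is one phase of the method.

> **Algorithm 1: Power iteration with cumulative weights**
>
> **Input:** a scaled matrix $Z$; parameters $\eta\in(0,1]$, $\mu>0$, and positive integers $T,r$
>
> 1. Set $\lambda=(1+\eta)^3$, $X_0=\mu A^T$, and $d_{-1,i}=(\mu^2+\|Z^T\phi_i\|^2)^{1/2}$.
> 2. Draw $G_0,\dots,G_T\in\mathbb R^{n\times r}$ with independent $\mathcal N(0,1/r)$ entries.
> 3. For $t=0,\dots,T$:
>    - set $Y_t=X_tG_t$;
>    - set $d_{t,i}=(d_{t-1,i}^2+\|Y_t^T\phi_i\|^2)^{1/2}$ for all $i$;
>    - set $X_{t+1}=\lambda^{-1}A^TD_t^{-1}AX_t$, where $D_t=\operatorname{diag}(d_{t,i})$.
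>
> **Output:** the scaled multiple $Z'$ of $[Z,Y_0,\dots,Y_T]$

Neither $A$ nor $X_t$ is ever formed. We have $X_t=A^TC_t$, where $C_0=\mu I$ and $C_{t+1}=\lambda^{-1}D_t^{-1}KC_t$. At step $t$ we store the blocks $C_tG_j$ for $j\ge t$ and multiply all of them by $K$ in one round. The block with $j=t$ gives $AY_t$, and hence $D_t$. The other blocks then give $C_{t+1}G_j$.

A phase thus takes $T+1$ rounds, each with at most $(T+1)r$ products. The matrix $Z$ is kept in the form $A^TC$ with both $C$ and $KC$ known. This determines $F(Z)$ and $\|Z\|_F$.

## 6 Convergence Analysis

We begin with the consequence of monotonicity that replaces the usual eigenvector expansion.

**Lemma 4.** *If $B_0\succeq B_1\succeq\dots\succeq B_T\succeq0$, then $\|B_T\cdots B_1B_0\|\ge\|B_T\|^{T+1}$.*

*Proof.* Let $\beta=\|B_T\|$, which we may assume positive. Suppose that $B\succeq0$ and $z^TBz\ge\beta\|z\|^2>0$. Then $\|Bz\|\ge\beta\|z\|$, and the Cauchy–Schwarz inequality gives

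$$\frac{z^TB^3z}{z^TB^2z}\ge\frac{z^TB^2z}{z^TBz}\ge\frac{z^TBz}{z^Tz}\ge\beta.$$

Hence $Bz$ has Rayleigh quotient at least $\beta$ for every $B'\succeq B$. Start from a unit top eigenvector of $B_T$ and apply $B_T,B_{T-1},\dots,B_0$ in this order. Each factor multiplies the norm by at least $\beta$, so $\|B_0\cdots B_T\|\ge\beta^{T+1}$. Transposing completes the proof. ∎

Call a phase *accurate* if, for all $i$ and $0\le t\le T$,

$$\|X_t^T\phi_i\|^2\le(1+\eta)\|Y_t^T\phi_i\|^2,\qquad\|Y_t\|_F^2\le(1+\eta)\|X_t\|_F^2.\tag{12}$$

The matrix $X_t$ is independent of $G_t$. Applying (3) to the rows of $AX_t$ and of $X_t$ shows that a phase is accurate except with probability $4n(T+1)e^{-r\eta^2/32}$. In what follows, $S=(f^*)^2$.

**Lemma 5.** *Suppose that $\operatorname{tr}K\le4$ and the phase is accurate. With $\theta=(6\sqrt n/\mu^2)^{1/(T+2)}$,*

$$\nu(Z')\ge\nu(Z)+\eta\Big(\frac S{\lambda\theta}-\nu(Z)-n\mu\Big)-8\mu^2.$$

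*Proof.* Let $\Delta=\operatorname{tr}D_T-\operatorname{tr}D_{-1}\ge0$. We first bound $\Delta$ from below, and then show that $\nu$ gains almost $\eta\Delta$.

The matrices $B_t=A^TD_t^{-1}A$ decrease with $t$. By (12), each row of $D_T^{-1}AX_T$ has squared norm at most $2$. Since $\|A\|\le2$, we get $\lambda\|X_{T+1}\|\le3\sqrt n$. Equivalently,

$$\|B_T\cdots B_0A^T\|\le3\sqrt n\,\lambda^T/\mu.$$

Multiply on the right by $D_0^{-1}A$, whose norm is at most $2/\mu$. Lemma 4, with $B_0$ repeated, yields

$$\|B_T\|^{T+2}\le\|B_T\cdots B_0B_0\|\le6\sqrt n\,\lambda^T/\mu^2\le(\lambda\theta)^{T+2}.$$

For an optimal loading vector $x^*$, the Cauchy–Schwarz inequality gives

$$S\le(\operatorname{tr}D_T)\,x^{*T}B_Tx^*\le\lambda\theta\operatorname{tr}D_T.$$

As $\operatorname{tr}D_{-1}\le F(Z)+n\mu$ and $Z$ is scaled, we obtain

$$\Delta\ge\frac{S}{\lambda\theta}-\nu(Z)-n\mu.\tag{13}$$

Next, for $0<a\le b\le c$, the identity $b^2(c-a)^2-(b^2-a^2)(c^2-b^2)=(b^2-ac)^2$ implies

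$$\frac{\sqrt{(b^2-a^2)(c^2-b^2)}}b\le c-a.$$

Apply this to $(d_{t-1,i},d_{t,i},d_{t+1,i})$ and use (12). For $0\le t<T$,

$$\lambda\|X_{t+1}\|_F^2=\langle AX_{t+1},D_t^{-1}AX_t\rangle\le\sum_{i=1}^n\frac{\|X_{t+1}^T\phi_i\|\,\|X_t^T\phi_i\|}{d_{t,i}}\le(1+\eta)(\operatorname{tr}D_{t+1}-\operatorname{tr}D_{t-1}).$$

The trace differences sum to at most $2\Delta$. Using (12) again, together with $\|X_0\|_F^2\le4\mu^2$, we get

$$\sum_{t=0}^T\|Y_t\|_F^2\le8\mu^2+\frac{2\Delta}{1+\eta}\le8\mu^2+(2-\eta)\Delta.$$

On the other hand, the function $d\mapsto\sqrt{d^2-\mu^2}$ has derivative at least $1$, so

$$F([Z,Y_0,\dots,Y_T])-F(Z)=\sum_{i=1}^n\Big(\sqrt{d_{T,i}^2-\mu^2}-\sqrt{d_{-1,i}^2-\mu^2}\Big)\ge\Delta.$$

By (11), these two bounds give $\nu(Z')\ge\nu(Z)+\eta\Delta-8\mu^2$. Substituting (13) proves the lemma. ∎

A loading vector is extracted by Gaussian rounding, as in [6], [7]. This step needs no further products.

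**Lemma 6.** *Let $Z=A^TC\ne0$, let $g$ be a standard Gaussian vector, and let $0<\xi\le1$. With probability at least $\xi$,*

$$\operatorname{val}(Cg)^2\ge\gamma^2\nu(Z)-\xi S.$$

*Proof.* Put $V=\operatorname{val}(Cg)=\|AZg\|_1/\|Zg\|$. Then

$$\gamma F(Z)=\mathbb E\|AZg\|_1=\mathbb E\big[V\|Zg\|\big]\le\sqrt{\mathbb EV^2}\;\|Z\|_F.$$

Thus $\mathbb EV^2\ge\gamma^2\nu(Z)$, and the claim follows from $0\le V^2\le S$. ∎

**Theorem 3.** *(i) For $0<\epsilon\le1/2$, ratio $\gamma-\epsilon$ is attained in*

$$O\big(\epsilon^{-2}\ln(1/\epsilon)\ln(n/\epsilon)\big)$$

*rounds, each with $O(\epsilon^{-3}\ln^2(n/\epsilon))$ products.*

*(ii) For $0<\alpha\le1/100$, ratio $\alpha$ is attained in $O(1+\ln n/\ln(1/\alpha))$ rounds, with $O(\ln^3n)$ products in total.*

*Proof.* The case $K=0$ is trivial. Otherwise, we spend one round computing $\hat\tau=\operatorname{tr}(G^TKG)$, where $G$ has $r_0=O(\ln n)$ columns and independent $\mathcal N(0,1/r_0)$ entries. By (3), $\hat\tau$ is within a factor $2$ of $\operatorname{tr}K$ with probability at least $0.9$. After dividing $K$ by $\hat\tau/2$, we have $1\le\operatorname{tr}K\le4$ and $S\ge1$. We start from $Z=0$.

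(i) Take $\eta=\epsilon/7$ and $\mu=\eta/(4n)$. Choose $T=O(\eta^{-1}\ln(n/\eta))$ so that $\theta\le1+\eta$, and run $\lceil\eta^{-1}\ln(1/\eta)\rceil$ phases. With $r=O(\eta^{-2}\ln(n/\eta))$, all of them are accurate with probability at least $0.9$. Since $1/(\lambda\theta)\ge1-4\eta$ and $\eta n\mu+8\mu^2\le\eta^2S$, Lemma 5 gives

$$(1-5\eta)S-\nu(Z')\le(1-\eta)\big((1-5\eta)S-\nu(Z)\big).$$

After the last phase, $\nu(Z)\ge(1-6\eta)S$. Apply Lemma 6 with $\xi=\gamma^2\eta$, and return the best of $O(1/\eta)$ independent roundings. With probability at least $0.9$, its value is at least

$$\gamma\sqrt{1-7\eta}\,f^*\ge(\gamma-\epsilon)f^*.$$

(ii) Run one phase with $\eta=1$, $\mu=\alpha^2/n$ and $r=O(\ln n)$. Choose $T=O(1+\ln n/\ln(1/\alpha))$ so that $\theta\le1/\alpha$. The phase is accurate with probability at least $0.9$, and Lemma 5 then gives

$$\nu(Z')\ge(\alpha/8-2\alpha^2)S\ge\alpha S/10.$$

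Apply Lemma 6 with $\xi=\alpha/20$. With probability at least $0.9$, the best of $O(1/\alpha)$ roundings has squared value at least $\alpha S/100\ge\alpha^2S$.

In both parts, the total failure probability is at most $0.3$. ∎

Theorems 2 and 3 also match when $\alpha$ tends to zero. Suppose that $\alpha$ stays a constant distance below $\gamma$ and that $n^\zeta$ products are allowed, for a fixed $\zeta\in(0,1)$. Then the optimal number of rounds $T$ satisfies

$$T+1=\Theta\Big(1+\frac{\ln n}{\ln(2/\alpha)}\Big).$$

## 7 Conclusion

We have located the limit of the matrix-vector approach to $L_1$-norm kernel PCA. Below the ratio $\sqrt{2/\pi}$, the analogy with the power method drawn in [1] can be completed: a reweighted iteration gives a global guarantee in $\Theta(\log n)$ rounds. Above this ratio, every algorithm needs $\Omega(n)$ products, regardless of its computing power.

Two quantitative questions remain open. We do not claim that the factor $\epsilon^6$ in Theorem 1 is tight. Also, below the threshold, we determine the number of rounds but place the total number of products only between $\Omega(\log n)$ and $O(\log^3n)$.
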